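\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CV}{\mathrm{CV}}
\begin{document}

\title{Adaptation with fixed parameters in integrate-and-fire neurons: what must change and what can be imitated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The features that drive a neuron change with the variance of its input. We ask which changes can occur with all parameters held fixed, for one-dimensional integrate-and-fire neurons with an arbitrary smooth nonlinearity and white noise input of amplitude $\sigma$. One change is compulsory. The duration $T$ of the last rise of the voltage between any two levels above the reset satisfies $-d\log\langle T\rangle/d\log\sigma>3\,\CV^4$, where $\CV$ is the coefficient of variation of $T$. The constant $3$ is best possible. If the unit of time may depend on $\sigma$, however, a fixed neuron can approximate the spike-triggered average, interval distribution and voltage distribution of a neuron whose nonlinearity is retuned continuously over a compact range of $\sigma$. For two variances we find exactly how large a change of time constant such an imitation requires. If instead the gain may depend on $\sigma$, a continuous family of filters on a finite window is a weak limit of spike-triggered averages of fixed neurons if and only if its step responses are nonnegative. The imitating nonlinearities are smooth but have very fine structure.
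\end{abstract}

When the variance of a neuron's input is raised, the filter recovered by reverse correlation usually becomes briefer. This need not involve any change in the neuron. Different stimulus ensembles sample a fixed nonlinear system differently, and its best linear description moves accordingly \citep{Yu2003,Paninski2003,Borst2005,Hong2008}.

\citet{FF2009} asked how much adaptation a fixed nonlinearity can account for, and how much requires a change of parameters. They simulated the quadratic and exponential integrate-and-fire models (QIF and EIF), found that the spike-triggered average (STA) of both becomes faster and larger as the variance grows, and explained the trend by an approximate linearization. They later obtained asymptotic results, including contrast gain control in the leaky model at large variance \citep{FF2011}. These studies exhibit mechanisms in particular models. They leave open whether some rule binds every fixed neuron, and which patterns of adaptation no fixed neuron can produce.

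Here we take up both questions for the whole class of one-dimensional integrate-and-fire models driven by white noise. Our findings are these.
\begin{itemize}
\item Every neuron in the class speeds up. The mean duration of the final rise toward a spike falls as $\sigma$ grows, with a logarithmic slope greater than $3\,\CV^4$. This holds at every noise level, and the constant is sharp (Theorem \ref{thm:law}).
\item Up to a $\sigma$-dependent unit of time, a fixed neuron can imitate a continuous retuning of the nonlinearity over a compact range of $\sigma$. In real time, and for two variances, imitation is possible exactly when the change of time constant exceeds or equals an explicit Arrhenius factor (Theorem \ref{thm:imitate}).
\item Up to a $\sigma$-dependent gain, the filter on a finite window obeys no rule that links different variances and survives weak limits. The only constraint is a nonnegative step response at each variance (Theorem \ref{thm:filter}).
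\end{itemize}

The final rise is known in chemical physics as a transition path. There are exact formulas for its mean duration and mean shape \citep{Hummer2004,Kim2015}, weak-noise asymptotics for its distribution \citep{Cerou2013}, and the bound $\CV\le1$ \citep{Satija2020}. We know of no earlier proof that its duration is monotone in the noise for every potential, and no bound on that dependence in terms of $\CV$. Monotonicity cannot be taken for granted, because noise can lengthen an ordinary first-passage time \citep{Agudov1999}. The fluctuation-dissipation relations of \citet{Lindner2022} are of a different kind: they connect spectra to the response to an added current.

\section{Models and measured quantities}

Throughout, a \emph{neuron} is the model
\begin{equation}
\tau_m\dot v=-v+f(v)+s(t),\qquad \langle s(t)s(0)\rangle=\sigma^2\tau_m\delta(t),
\label{eq:model}
\end{equation}
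where $s$ is zero-mean gaussian white noise. When $v$ reaches $V_s$, a spike is recorded and $v$ is reset to $V_r<V_s$. We require that $f$ be smooth on $(-\infty,V_s]$ and confining, in the sense that $\liminf_{v\to-\infty}(f(v)-v)>0$. The leaky, quadratic and exponential models qualify. We write
\[
U(v)=\frac{v^2}{2}-\int^v f,\qquad \beta=\frac{2}{\sigma^2}.
\]
The constant $\tau_m$ only sets the unit of time, and it equals $1$ unless stated otherwise. A neuron is \emph{fixed} if $f,\tau_m,V_r,V_s$ do not depend on $\sigma$.

\subsection{Reverse correlation}
The interspike intervals, each taken with its piece of stimulus, are independent and identically distributed. Place a spike at time $0$, preceded by an infinite sequence of such intervals, and put
\[
C(t)=\frac1{\tau_m}\Big\langle\int_{-t}^0 s(t')\,dt'\Big\rangle,\qquad
\hat C(\lambda)=\int_0^\infty e^{-\lambda t}C(t)\,dt .
\]
The STA at lag $t$ is $\bar s(t)=\tau_mC'(t)$, in the sense of distributions. Thus $C$ is the step response of the filter. We time spikes at $V_s$, whereas \citet{FF2009} timed them at the last crossing of the dynamical threshold.

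\subsection{Defining rise times}
Fix two levels with $V_r\le a<c\le V_s$. In each interspike interval the voltage visits $a$ for a last time. The \emph{rise} is the piece of trajectory from that visit until the next visit to $c$. Its duration is the \emph{rise time} $T$, and $\CV^2=\mathrm{Var}(T)/\langle T\rangle^2$. A natural choice takes $a$ at the resting potential and $c$ at the dynamical threshold.

\subsection{Comparing neurons}
A sequence of neurons \emph{imitates} a target neuron at the noise level $\sigma$ if all have the same $V_r$ and $V_s$, and the following quantities converge to those of the target:
\begin{enumerate}
\item[(i)] the probability of reaching $c$ before $a$ from $v$, for all $a<v<c\le V_s$;
\item[(ii)] the firing rate $R$ and, weakly, the steady-state voltage distribution;
\item[(iii)] weakly, the interspike interval distribution;
\item[(iv)] $\hat C(\lambda)$, for every $\lambda>0$.
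\end{enumerate}
Imitation of a family of targets is \emph{uniform} if the convergence also holds when the $n$th neuron is driven at $\sigma_n$, for any sequence $\sigma_n\to\sigma$ in the range considered.

\section{Results}

\begin{theorem}\label{thm:law}
For every fixed neuron and all levels $V_r\le a<c\le V_s$, the following hold.
\begin{enumerate}
\item[(a)] For each $\lambda>0$, the function $\sigma\mapsto\langle e^{-\lambda T}\rangle$ is strictly increasing.
\item[(b)] For all $\sigma>0$,
\begin{equation}
-\frac{d\log\langle T\rangle}{d\log\sigma}>3\,\CV^4 .
\label{eq:law}
\end{equation}
\end{enumerate}
No constant larger than $3$ is valid in (b) for all neurons.
\end{theorem}

By averaging over $\lambda$, part (a) shows that $\langle T^p\rangle$ decreases for $0<p<1$, as does $\langle\log T\rangle$. It cannot be improved to stochastic ordering. For a constant drift $b\neq0$ the tail of $T$ decays at the rate $\pi^2\sigma^2/2(c-a)^2+b^2/2\sigma^2$, which falls with $\sigma$ when $\sigma$ is small.

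For two standard variants of the model, the law can be read from spike times alone.

\begin{corollary}\label{cor:rate}
Suppose that the voltage is reflected at $V_r$, or that the model is a QIF with $V_r=-\infty$ and $V_s=\infty$. Then $d\log R/d\log\sigma\ge3\,\CV_{\rm ISI}^4$, where $\CV_{\rm ISI}$ is the coefficient of variation of the interspike interval.
\end{corollary}

The next theorem concerns targets whose parameters really do change with $\sigma$.

\begin{theorem}\label{thm:imitate}
Let all neurons have the same $V_r$ and $V_s$.
\begin{enumerate}
\item[(a)] Let $\Sigma\subset(0,\infty)$ be a compact interval. Let $f_\sigma$, $\sigma\in\Sigma$, be nonlinearities that are jointly continuous in $(\sigma,v)$ and confining uniformly in $\sigma$. There are fixed neurons $f_n$ and positive decreasing functions $\gamma_n(\sigma)$ such that, with time measured in units of $\gamma_n(\sigma)$, the $f_n$ imitate $f_\sigma$ at $\sigma$, uniformly on $\Sigma$.
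\item[(b)] Let $\sigma_1>\sigma_2$. For $i=1,2$, let target $i$ have potential $U_i$ and time constant $\tau_i$. Some sequence of fixed neurons imitates target $1$ at $\sigma_1$ and target $2$ at $\sigma_2$, with no rescaling of time, if and only if
\begin{equation}
\frac{\tau_2}{\tau_1}\ge\exp\Big[\frac{2}{\sigma_2^2}\big(\sup(U_2-U_1)-\inf(U_2-U_1)\big)\Big].
\label{eq:price}
\end{equation}
\end{enumerate}
\end{theorem}

Experimenters usually keep the time axis and normalize the amplitude of the filter. The last theorem treats that convention.

\begin{theorem}\label{thm:filter}
Let $\Sigma\subset(0,\infty)$ be a compact interval, and let $h$ be continuous on $\Sigma\times[0,t_*]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\int_0^t h(\sigma,t')\,dt'\ge0$ for all $\sigma\in\Sigma$ and $t\le t_*$.
\item[(b)] There are fixed neurons with $\tau_m=1$, whose resets may depend on $n$, and gains $G_n(\sigma)>0$ such that
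\[
G_n(\sigma)\int_0^{t_*}\varphi(t)\,\bar s_{n,\sigma}(t)\,dt\longrightarrow\int_0^{t_*}\varphi(t)\,h(\sigma,t)\,dt
\]
uniformly on $\Sigma$, for every $C^1$ function $\varphi$ with $\varphi(t_*)=0$.
\end{enumerate}
Here $\int\varphi\bar s$ means $-\int\varphi'C$. In (b) the firing rates can be made to converge uniformly to any prescribed constant in $(0,1/t_*]$.
\end{theorem}

So, to any finite accuracy and temporal resolution, the normalized filter of a fixed neuron may become faster with the variance, become slower, stay the same, or turn from monophasic to biphasic.

\section{The rise time at finite standard deviations}

We expand the reciprocal Laplace transform of $T$ in powers of $\lambda$ and show that every coefficient increases with $\beta$. This gives Theorem \ref{thm:law}(a). We then rewrite the derivative of the first coefficient in a form resembling a relative entropy, and bound it below by the variance. Sharpness is proved in the appendix.

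\subsection{The distribution of the rise time}
On $[a,c]$ define
\[
\rho(v)=\frac{e^{\beta U(v)}}{\int_a^ce^{\beta U}},\qquad q(v)=\int_a^v\rho .
\]
Then $q(v)$ is the probability of reaching $c$ before $a$ from $v$. Let $\phi_\lambda$ solve $\beta^{-1}\phi''-U'\phi'=\lambda\phi$ with $\phi(a)=0$ and $\phi'(a)=\rho(a)$.

Apply the strong Markov property to the successive upcrossings from $a$ to $a+\epsilon$. The part of the rise that follows its first visit to $a+\epsilon$ is the diffusion started there and conditioned to reach $c$ before $a$. By optional stopping, its duration has Laplace transform $\phi_\lambda(a+\epsilon)/[\phi_\lambda(c)\,q(a+\epsilon)]$. Letting $\epsilon\to0$ gives $\langle e^{-\lambda T}\rangle=1/\phi_\lambda(c)$.

Iteration of the equation
\[
\phi_\lambda(v)=q(v)+\lambda\beta\int_a^v\rho(x)\int_a^x\frac{\phi_\lambda(y)}{\rho(y)}\,dy\,dx
\]
gives the classical series for a string \citep{Kac1974},
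\begin{equation}
\frac1{\langle e^{-\lambda T}\rangle}=1+\sum_{n\ge1}e_n\lambda^n,\qquad
e_n=\beta^n\int\frac{\rho(x_0)\rho(x_1)\cdots\rho(x_n)}{\rho(y_1)\cdots\rho(y_n)} .
\label{eq:series}
\end{equation}
The integral runs over $a<x_0<y_1<x_1<\dots<y_n<x_n<c$, and the series converges for all $\lambda$. The mean $m=e_1$ and the variance $\mathcal V=e_1^2-2e_2$ are
\begin{equation}
m=\beta\int_a^c\frac{q(1-q)}{\rho}\,dv,\qquad
\mathcal V=2\beta^2\iint_{y<z}\frac{q(y)^2\,(1-q(z))^2}{\rho(y)\rho(z)}\,dy\,dz .
\label{eq:moments}
\end{equation}

The integrand of $m$ is the mean time that the rise spends per unit voltage \citep{Hummer2004}. Since $s=\dot v+U'(v)$, an integration by parts shows that the mean of $\int s\,dt$ over the rise is $2\int_a^c(1-q)\,dv$. If $U$ increases on $[a,c]$, as it does between rest and the dynamical threshold, then $q$ is convex. The mean charge then lies between $c-a$ and $2(c-a)$ for every $\sigma$. In that case Theorem \ref{thm:law} says that a comparable charge is delivered in an ever shorter time.

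\subsection{Every coefficient increases}
Put $\chi(x,y)=1+\beta\,(U(x)-U(y))$.

\begin{lemma}\label{lem:pair}
Let $\omega$ be continuous and nondecreasing on $[A,B]$, and positive on $(A,B]$. Then
\[
\iint_{A<y<x<B}\omega(y)\,\chi(x,y)\,e^{\beta(U(x)-U(y))}\,dx\,dy>0 .
\]
By reflection, the same holds on $A<x<y<B$ for a nonincreasing weight.
\end{lemma}

\begin{proof}
The weight is a positive mixture of indicators of intervals $[A',B]$, so it suffices to treat $\omega=1$. For every real $z$ we have $(1+\beta z)e^{\beta z}\ge k(z)$, where
\[
k(z)=(1-\beta|z|)e^{-\beta|z|}=\frac{2\beta}{\pi}\int_{-\infty}^\infty\frac{\xi^2}{(\beta^2+\xi^2)^2}\,e^{i\xi z}\,d\xi .
\]
Since $k$ is even, the integral in the lemma is at least
\[
\frac12\iint_{[A,B]^2}k(U(x)-U(y))\,dx\,dy
=\frac\beta\pi\int\frac{\xi^2}{(\beta^2+\xi^2)^2}\Big|\int_A^Be^{i\xi U(x)}dx\Big|^2d\xi>0. \qedhere
\]
\end{proof}

Let $\langle\cdot\rangle_n$ denote the average with respect to the normalized integrand of $e_n$. Differentiating equation \ref{eq:series} gives
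\[
\beta\frac{d\log e_n}{d\beta}=n+\beta\Big\langle\sum_{i=0}^nU(x_i)-\sum_{i=1}^nU(y_i)\Big\rangle_n-\beta\int_a^c U\rho .
\]
Set $y_0=a$ and $y_{n+1}=c$. Given all the $y$'s, the point $x_i$ has the density $\rho$ conditioned on $(y_i,y_{i+1})$. Therefore
\[
\int_a^c U\rho=\Big\langle\sum_{i=0}^n\big(q(y_{i+1})-q(y_i)\big)U(x_i)\Big\rangle_n .
\]
After this substitution $U(x_i)$ carries the weight $q(y_i)+1-q(y_{i+1})$. Regrouping,
\begin{equation}
\beta\frac{d\log e_n}{d\beta}=\sum_{i=1}^n\Big\langle q(y_i)\,\chi(x_i,y_i)+(1-q(y_i))\,\chi(x_{i-1},y_i)\Big\rangle_n .
\label{eq:deriv}
\end{equation}

Given all the other variables, the pair $(y_i,x_i)$ has density proportional to $e^{\beta(U(x)-U(y))}$ on $x_{i-1}<y<x<y_{i+1}$. Lemma \ref{lem:pair} with $\omega=q$ shows that the first average in each summand is positive. The reflected lemma, applied to the pair $(x_{i-1},y_i)$ with the weight $1-q$, does the same for the second. Thus every $e_n$ increases strictly with $\beta$, which proves Theorem \ref{thm:law}(a).

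\subsection{The sensitivity in log-odds coordinates}
Let $D=\beta\,dm/d\beta$. Since $\beta=2/\sigma^2$, equation \ref{eq:law} is equivalent to
\begin{equation}
D>\frac{3\mathcal V^2}{2m^3}.
\label{eq:goal}
\end{equation}
Fix $\beta$ and use the coordinate $w=\log[q/(1-q)]$, which ranges over the real line. In this subsection and the next, primes and unmarked integrals refer to $w$, so that $q'=q(1-q)$. Define
\[
\mu=\frac{\beta q^2(1-q)^2}{\rho^2},\qquad
\mu_\pm(w)=\int_0^\infty e^{-\xi}\mu(w\pm\xi)\,d\xi,\qquad
g_+=(1-q)\mu_+,\quad g_-=q\mu_- .
\]
All five functions decay exponentially at both ends, and their logarithms grow at most linearly. No boundary terms therefore arise below. Equation \ref{eq:moments} becomes
\begin{equation}
m=\int\mu,\qquad \mathcal V=\iint e^{-|w_1-w_2|}\mu(w_1)\mu(w_2)\le m^2 ,
\label{eq:mV}
\end{equation}
and direct differentiation gives
\begin{equation}
\mu_+'=\mu_+-\mu,\qquad g_+'=(1-q)(g_+-\mu),\qquad g_-'=q(\mu-g_-).
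\label{eq:odes}
\end{equation}

By equation \ref{eq:deriv} with $n=1$, $D$ is the integral of $\chi(x,y)$ against the measure
\[
\beta\,\frac{\rho(x)}{\rho(y)}\Big[q(y)^2\,\mathbf 1_{y<x}+(1-q(y))^2\,\mathbf 1_{x<y}\Big]dx\,dy .
\]
Its $y$-marginal is $\mu\,dw$. Its $x$-marginal is $\nu\,dw$, where $\nu=(1-q)g_++qg_-$. Hence $D=\int\nu+\int\beta U\,(\nu-\mu)$. Now $\nu-\mu=(g_+-g_-)'$ by equation \ref{eq:odes}, and $(\beta U)'=1-2q-\mu'/(2\mu)$ by the definition of $\mu$. Integrating by parts, we obtain
\begin{equation}
D=D_++D_-,\qquad D_+=\int g_+\Big(q+\frac{\mu'}{2\mu}\Big),\qquad
D_-=\int g_-\Big(1-q-\frac{\mu'}{2\mu}\Big).
\label{eq:D}
\end{equation}
The reflection $w\to-w$ exchanges the two terms, so we work with $D_+$. Because $\int g_+'=0$, we have $\int g_+\mu'/\mu=\int g_+\,[\log(\mu/g_+)]'$. A further integration by parts gives
\begin{equation}
D_+=\frac12\int(1-q)(\mu-g_+)\log\frac{\mu}{g_+}+\int q\,g_+ .
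\label{eq:entropy}
\end{equation}

\subsection{Bounding the sensitivity by the variance}
For $x,y>0$ and any real $\Theta$,
\[
\tfrac12(x-y)\log\frac xy\ \ge\ \frac{(x-y)^2}{x+y}\ \ge\ 2\Theta(x-y)-\Theta^2(x+y).
\]
Insert this in equation \ref{eq:entropy} and write $g_+=\mu_+-q\mu_+$. The result is
\begin{equation}
D_+\ge\int(1-q)\big[2\Theta(\mu-\mu_+)-\Theta^2(\mu+\mu_+)\big]+\int q(1-q)\,\mu_+(1+\Theta)^2 .
\label{eq:test}
\end{equation}
We choose
\[
\Theta=\kappa\Big(r+\frac{\mu_+}2\Big),\qquad r(w)=\int_{-\infty}^w\mu-\frac m2,\qquad \kappa=\frac{3\mathcal V}{m^3}.
\]
Then $\Theta'=\kappa(\mu+\mu_+)/2$. The square bracket in equation \ref{eq:test} equals $2\kappa\mu\mu_+-2\kappa^2r^2\mu-\Gamma'$, where
\[
\Gamma=\kappa\Big(2r\mu_++\frac{\mu_+^2}2\Big)+\frac{2\kappa^2}3\Big[\Big(r+\frac{\mu_+}2\Big)^3-r^3\Big].
\]
Since $\Gamma$ vanishes at both ends, $\int(1-q)\Gamma'=\int q(1-q)\Gamma$. Therefore
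\[
D_+\ge2\kappa\int\mu g_+-2\kappa^2\int(1-q)r^2\mu+\int q(1-q)\big[\mu_+(1+\Theta)^2-\Gamma\big].
\]

The last integral is positive. Indeed, with $z=\kappa\mu_+$, expansion gives
\[
\mu_+(1+\Theta)^2-\Gamma=\mu_+\Big[1+\frac z2(1+\kappa r)+\frac{z^2}6\Big].
\]
We have $|r|\le m/2$ and $\mathcal V\le m^2$, so $\kappa r\ge-3/2$. The bracket is thus at least $1-z/4+z^2/6$, which is positive.

Drop that integral and add the reflected bound for $D_-$. Using $\int r^2\mu=m^3/12$, we find
\[
D>2\kappa\int\mu\,(g_++g_-)-\frac{\kappa^2m^3}6 .
\]
Finally, because $q$ increases,
\[
\int\mu\,(g_++g_-)=\iint_{w_1<w_2}e^{w_1-w_2}\mu(w_1)\mu(w_2)\big[1-q(w_1)+q(w_2)\big]\ge\frac{\mathcal V}2 .
\]
Hence $D>\kappa\mathcal V-\kappa^2m^3/6=3\mathcal V^2/(2m^3)$. This is equation \ref{eq:goal}, and Theorem \ref{thm:law}(b) is proved.

\subsection{From rise times to firing rates}
To prove Corollary \ref{cor:rate}, take $a=V_r$ and $c=V_s$. Replace $U$ on $[a,c]$ by $U+k\psi(k(v-a))$, where $\psi$ is smooth and nonincreasing, equals $1$ on $[0,\frac12]$, and vanishes on $[1,\infty)$. As $k\to\infty$, the density $\rho$ concentrates at $a$. For $y_i<x_i$, the ratio $\rho(x_i)/\rho(y_i)$ is bounded by $e^{\beta(U(x_i)-U(y_i))}$ and converges to it. Thus
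\[
e_n\longrightarrow\beta^n\int_{a<y_1<x_1<\dots<y_n<x_n<c}\ \prod_{i=1}^n e^{\beta(U(x_i)-U(y_i))}.
\]
These are the coefficients of $\phi(c)$ for the solution with $\phi(a)=1$ and $\phi'(a)=0$. That is the reciprocal Laplace transform of the passage time with reflection at $a$.

The mean and variance therefore converge to those of the interspike interval. Integrate equation \ref{eq:law} over an interval of $\log\sigma$, pass to the limit using $\CV\le1$, and differentiate. For the QIF, let also $a\to-\infty$ and $c\to\infty$ before differentiating. Then $e_1$ and $e_2$ increase to finite limits, which are smooth in $\beta$ because, up to powers of $\beta$, they are Laplace transforms of positive measures.

\section{Imitating adaptation with a fixed nonlinearity}

Our constructions use narrow features in the potential. A barrier of height $E$ and width $\ell$ acts through the product $\ell e^{\beta E}$, so different barriers can be made to dominate at different noise levels. That fine structure acts through local averages of $e^{\pm\beta U}$ goes back to \citet{Lifson1962} and \citet{Zwanzig1988}. We show that these averages can be designed at all noise levels at once.

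\subsection{An exact formula for the STA}
Define the \emph{pair measure}
\[
d\Pi=\tau_m\beta\,e^{\beta U(x)}e^{-\beta U(y)}\,dx\,dy\qquad\text{on }\{y<x\le V_s\}.
\]
Let $T_s$ be the time to the next spike from the voltage $v$. The standard Green function formula \citep[chapter 15]{Karlin1981} reads
\begin{equation}
\Big\langle\int_0^{T_s}\varphi(v(t))\,dt\Big\rangle_v=\int_{x>v}\varphi(y)\,d\Pi\qquad(\varphi\ge0).
\label{eq:green}
\end{equation}
In particular $1/R=\Pi(x>V_r)$, which is finite because $f$ is confining. The steady-state distribution is the normalized $y$-marginal of $\Pi$ on $\{x>V_r\}$. For $\lambda>0$ put $u(v)=\langle e^{-\lambda T_s}\rangle_v$. The Markov property and equation \ref{eq:green} give
\begin{equation}
1-u(v)=\lambda\int_{x>v}u(y)\,d\Pi .
\label{eq:u}
\end{equation}

The next lemma is a form of the known linear response theory of these models \citep{Paninski2006,Richardson2007}. We derive it because we need an expression that involves only $\Pi$.

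\begin{lemma}\label{lem:sta}
For every neuron and every $\lambda>0$,
\begin{equation}
\hat C(\lambda)=\frac{2}{1-u(V_r)}\int_{x>V_r}(x-y)\,u(y)\,d\Pi .
\label{eq:sta}
\end{equation}
Consequently $C\ge0$ almost everywhere.
\end{lemma}

\begin{proof}
By rescaling time we may take $\tau_m=1$. Write $s\,dt=\sigma\,dW$, start at $V_r$, and put $Y(t)=\int_0^te^{-\lambda(t-t')}\sigma\,dW(t')$. Since $\beta^{-1}u''-U'u'=\lambda u$, It\^o's formula shows that $Yu(v)-\sigma^2\int_0^tu'(v)\,dt'$ is a local martingale. Up to the spike, $|Y|\le2\sigma\sup_{t\le T_s}|W|$, which is integrable because $\langle T_s\rangle<\infty$. Also $u'\ge0$. Optional stopping therefore gives
\[
\langle Y(T_s)\rangle=\sigma^2\int_{x>V_r}u'(y)\,d\Pi=2\lambda\int_{x>V_r}(x-y)\,u(y)\,d\Pi .
\]
The second equality uses $e^{-\beta U(y)}u'(y)=\lambda\beta\int_{-\infty}^ye^{-\beta U}u$, which is the derivative of equation \ref{eq:u}.

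By Wald's identity, $\langle|\int_{-t}^0s|\rangle=O(1+t)$. So $\lambda\hat C(\lambda)$ is the mean of $\int_0^\infty e^{-\lambda t}s(-t)\,dt$. Splitting this integral at the earlier spikes gives $\sum_{k\ge0}u(V_r)^k\langle Y(T_s)\rangle$, which proves equation \ref{eq:sta}.

As a function of $\lambda$, each product $u(V_r)^ku(y)$ is the Laplace transform of a probability measure. Hence $\hat C$ is the transform of a positive measure, and $C\ge0$.
\end{proof}

\subsection{Convergence of pair measures}
The following is a version of the principle that a diffusion depends continuously on its scale and speed \citep{Stone1963}.

\begin{lemma}\label{lem:conv}
Let neurons with common $V_r,V_s$ have pair measures $S_n(x)M_n(y)\,dx\,dy$, and let the target have $S(x)M(y)\,dx\,dy$. Suppose that $\int_IS_n\to\int_IS$ and $\int_IM_n\to\int_IM$ for every bounded interval $I$, and that
\[
\lim_{K\to\infty}\limsup_n\int_{-\infty}^{-K}|y|\,M_n(y)\,dy=0 .
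\]
Then (i)--(iv) converge. The noise level may depend on $n$.
\end{lemma}

\begin{proof}
The probabilities in (i) are ratios of integrals of $S_n$. On each set $\{x>v\}$ the pair measures converge weakly, together with their first moments, and this gives (ii). By equation \ref{eq:u}, the $u_n$ are equicontinuous on compact sets, and every subsequential limit is a bounded solution of equation \ref{eq:u} for the target. Such a solution satisfies the backward equation and equals $1$ at $V_s$, so it is $u$ by optional stopping. Hence $u_n\to u$ locally uniformly. This gives (iii), and (iv) follows from equation \ref{eq:sta}.
\end{proof}

\subsection{Selecting a noise level}
Let $B$ be the interval of values of $\beta$ that corresponds to $\Sigma$. Take equally spaced points $b_0,\dots,b_n$ in $B$, including its ends, and set
\[
E_j=nb_j,\qquad\omega_j=e^{-nb_j^2/2},\qquad Z_n(\beta)=\sum_j\omega_je^{\beta E_j}.
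\]
Then $\sum_j\omega_j\to0$, and $Z_n\ge e^{nb_0^2/2}\to\infty$ on $B$. If $F$ is continuous on the product of $B$ with a compact interval, then
\begin{equation}
\frac1{Z_n(\beta)}\sum_j\omega_je^{\beta E_j}F(b_j,x)\longrightarrow F(\beta,x)\qquad\text{uniformly.}
\label{eq:select}
\end{equation}
To see this, note that the weights are proportional to $e^{-n(\beta-b_j)^2/2}$. This number tends to $1$ at the grid point nearest to $\beta$. Its sum over the points farther away than $\delta$ is at most $(n+1)e^{-n\delta^2/2}$.

We also need a way to realize prescribed local averages. Suppose that each $x$ in a compact interval carries a probability distribution $p_x$ on a fixed finite set of energies, depending continuously on $x$. Cut the interval into short cells. Divide each cell among the energies in the proportions $p_x$, with $x$ its left end, and mollify the resulting step function. We call the result $\tilde U$ a \emph{realization} of $p_x$. As the cells and the mollifier shrink,
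\[
\int_I\varphi(x)\,e^{\pm\beta\tilde U(x)}dx\longrightarrow\int_I\varphi(x)\sum_Ep_x(E)\,e^{\pm\beta E}\,dx
\]
for each continuous $\varphi$, uniformly in the subinterval $I$ and in bounded $\beta$.

\subsection{Imitation up to the unit of time}
We prove Theorem \ref{thm:imitate}(a). Let $U_\beta$ be the target potential, normalized by $U_\beta(V_s)=0$, and put $S_\beta=e^{\beta U_\beta}$ and $M_\beta=e^{-\beta U_\beta}$. Fix a large $K$. For $x\in[-K,V_s]$, let $p_x$ give mass $\omega_jS_{b_j}(x)$ to $E_j$, mass $\omega_jM_{b_j}(x)$ to $-E_j$, and the remainder to $0$. This is a probability distribution once $n$ is large.

The nonpositive energies contribute at most $1$ to $\sum_E p_x(E)e^{\beta E}$, and likewise with the signs reversed. So equation \ref{eq:select} gives
\[
Z_n^{-1}\sum_Ep_x(E)e^{\beta E}\to S_\beta(x),\qquad
Z_n^{-1}\sum_Ep_x(E)e^{-\beta E}\to M_\beta(x),
\]
uniformly in $\beta$ and $x$. Let $U$ be a realization of $p_x$, continued as $-K-v$ for $v<-K$ before mollifying. Measure time in units of $\gamma=Z_n(\beta)^2$, which decreases with $\sigma$. The pair measure becomes
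\[
\beta\,\frac{e^{\beta U(x)}}{Z_n}\,\frac{e^{-\beta U(y)}}{Z_n}\,dx\,dy .
\]

Choose $n$, and then the realization, so that two conditions hold for all $\beta\in B$. First, on every subinterval of $[-K,V_s]$, the integrals of $e^{\beta U}/Z_n$, $e^{-\beta U}/Z_n$ and $|y|e^{-\beta U}/Z_n$ are within $1/K$ of those of $S_\beta$, $M_\beta$ and $|y|M_\beta$. Second, $\int_{-\infty}^{-K}|y|e^{-\beta U}/Z_n<1/K$. Now let $K\to\infty$. Uniform confinement gives the $M_\beta$ uniformly exponential tails, so Lemma \ref{lem:conv} applies along every convergent sequence of noise levels.

\subsection{The change of time constant for two variances}
We prove Theorem \ref{thm:imitate}(b). Put $\beta_i=2/\sigma_i^2$, so that $\beta_1<\beta_2$.

\emph{Sufficiency.} Assume equation \ref{eq:price}, and normalize $U_2$ so that $\inf(U_2-U_1)=0$. Then the functions
\[
A_+=e^{\beta_2(U_2-U_1)},\qquad A_-=\frac{\tau_2}{\tau_1}\,e^{-\beta_2(U_2-U_1)}
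\]
are bounded and at least $1$. On $[-K,V_s]$, let $p_x$ give mass $(A_\pm(x)-1)e^{-\beta_2E}$ to the energy $\pm E$, and the remainder to $0$. As $E\to\infty$, its exponential moments of order $\pm\beta_1$ tend to $1$, and those of order $\pm\beta_2$ tend to $A_\pm$. Take $\tau_m=\tau_1$ and $U=U_1+\tilde U$, where $\tilde U$ is a realization of $p_x$ continued by zero. With $K$, $E$ and the realization chosen in that order, Lemma \ref{lem:conv} applies at both noise levels.

\emph{Necessity.} Suppose that neurons with potentials $U^{(n)}$ and time constants $\tau^{(n)}$ imitate both targets. For compact intervals $I,J\subset(-\infty,V_s)$ put
\[
P_n(\beta)=\tau^{(n)}\cdot\frac1{|I|}\int_Ie^{\beta U^{(n)}}\cdot\frac1{|J|}\int_Je^{-\beta U^{(n)}} .
\]
This does not depend on the additive constant in $U^{(n)}$. For a given $i$, (i) lets us choose that constant so that $\int_v^{V_s}e^{\beta_iU^{(n)}}\to\int_v^{V_s}e^{\beta_iU_i}$ locally uniformly in $v$. The steady-state density divided by the rate is
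\[
\tau^{(n)}\beta_i\,e^{-\beta_iU^{(n)}(y)}\int_{\max(y,V_r)}^{V_s}e^{\beta_iU^{(n)}} ,
\]
so (ii) gives $\tau^{(n)}\int_Je^{-\beta_iU^{(n)}}\to\tau_i\int_Je^{-\beta_iU_i}$. Thus $P_n(\beta_i)$ converges to the corresponding quantity for target $i$.

For $I=J$, the Cauchy--Schwarz inequality gives $\tau^{(n)}\le P_n(\beta_1)$. Shrinking $I$ shows that $\limsup\tau^{(n)}\le\tau_1$. For general $I$ and $J$, Jensen's inequality with the exponent $\alpha=\beta_2/\beta_1>1$ gives
\[
P_n(\beta_2)\ge(\tau^{(n)})^{1-\alpha}P_n(\beta_1)^\alpha .
\]
Let $n\to\infty$, and then shrink $I$ and $J$ to points $x$ and $y$. We obtain
\[
\tau_2\,e^{\beta_2(U_2(x)-U_2(y))}\ge\tau_1\,e^{\beta_2(U_1(x)-U_1(y))}
\]
for all $x,y<V_s$, which is equation \ref{eq:price}.

\subsection{Arbitrary filters in real time}
We prove Theorem \ref{thm:filter}. Put $H(\beta,t)=\int_0^th(\sigma,t')\,dt'$. Statement (b) says that $G_nC_n\,dt\to H\,dt$ weakly on $[0,t_*]$, uniformly in $\sigma$. Since $C_n\ge0$ by Lemma \ref{lem:sta}, (b) implies (a).

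For the converse we build a nearly periodic neuron whose phase response depends on the noise level. The guide is the observation of \citet{Ermentrout2007} that the STA of an oscillator is proportional to the derivative of its phase response curve. Choose a period $P\ge t_*$, extend $H$ continuously and nonnegatively to $B\times[0,P]$, and put $t_k=kP/n$.

The potential is assembled from cells. The \emph{mass} and \emph{moment} of a cell are the integrals of $1$ and of $x-y$ against $\Pi$, over pairs with both points in the cell. There are two kinds of cell.
\begin{itemize}
\item A \emph{ramp} has slope $U'=-L$ and length $LP/n$. As $L\to\infty$, its mass tends to $P/n$ and its moment tends to $0$, uniformly on $B$.
\item A \emph{notch} consists of two adjacent flat pieces of width $\ell$, with the piece at higher voltage raised by $E$. Its mass is $\beta\ell^2(e^{\beta E}+1)$ and its moment is $\beta\ell^3(e^{\beta E}+\frac13)$.
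\end{itemize}
Going down from $V_s$, for $k=1,\dots,n$ place a ramp and then a group of notches. Notch $j$ of group $k$ has height $E_j$ and width given by $\ell^3=\eta\,\omega_jH(b_j,t_k)$. Put $V_r$ at the lower end, and continue the potential below it with slope $-1$.

We fix the parameters in the following order, with all bounds uniform on $B$.
\begin{enumerate}
\item Take $\eta$ so small that the total mass of the notches is below $1/n$.
\item Take $L$ so large that each ramp has mass within $n^{-2}$ of $P/n$, and the total moment of the ramps is below $\eta/n$.
\item Add $iQ$ to the potential on the $i$th cell below $V_s$, counting the half-line below $V_r$ as the last cell. Take $Q$ so large that pairs in different cells have total mass below $1/n$ and total moment below $\eta/n$.
\item Mollify so finely that, on $\{x>V_r\}$, the measures $\Pi$ and $(x-y)\Pi$ change in total variation by less than $1/n$ and $\eta/n$.
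\end{enumerate}

Let $t(v)=\Pi(x>v)$. Then $t(v)=t_k+O(1/n)$ on group $k$, and $1/R=t(V_r)=P+O(1/n)$. Fix $\lambda>0$. By equation \ref{eq:u}, $u$ varies by $O(1/n)$ across each cell above $V_r$. We may therefore replace $u(y)$ by $u(x)$ in that equation:
\[
1-u(v)=\lambda\int_{x>v}u(x)\,d\Pi+O(1/n)\qquad(v\ge V_r).
\]
The function $e^{-\lambda t(v)}$ solves this with no error term. Gronwall's inequality then gives $u(v)=e^{-\lambda t(v)}+O(1/n)$ on $[V_r,V_s]$.

By equation \ref{eq:select}, the moment of group $k$ is $\beta\eta Z_n(\beta)\,[H(\beta,t_k)+o(1)]$, uniformly in $k$ and $\beta$. All other pairs contribute $O(\eta/n)$ in total. With $G_n=P/(2n\beta\eta Z_n(\beta))$, equation \ref{eq:sta} yields
\[
G_n\hat C_n(\lambda)\longrightarrow\frac1{1-e^{-\lambda P}}\int_0^Pe^{-\lambda t}H(\beta,t)\,dt
\]
uniformly on $B$. The limit is the Laplace transform of the periodic extension of $H$.

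For positive measures on $[0,\infty)$, convergence of Laplace transforms implies convergence of distribution functions at the continuity points of the limit \citep[section XIII.1]{Feller1971}. Our limit has no atoms. So $G_nC_n\,dt\to H\,dt$ weakly on $[0,t_*]$ along every convergent sequence of noise levels. By compactness of $B$ the convergence is uniform, which proves (b).

\section{Discussion}

In one-dimensional integrate-and-fire models driven by white noise, the evidence for a change of parameters lies in timing. The final rise of a fixed neuron must shorten as the variance grows. If it shortens more slowly than equation \ref{eq:law} requires, no choice of nonlinearity can explain the data. Either a parameter has changed or the model class is wrong. For example, a rise time with $\CV=0.8$ must fall locally faster than $\sigma^{-1.2}$. The test requires no fitting.

The law depends only on the dynamics between the two chosen levels, so a refractory period does not affect it. It also holds for white noise multiplied by a positive smooth function of the voltage, read in the Stratonovich sense, because a change of variable that does not involve $\sigma$ makes that noise additive.

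The shape of the normalized filter, by contrast, cannot establish a change of parameters without assumptions on $f$. The neurons that show this are not proposed as realistic. Their nonlinearities have very fine structure, the unit of time in Theorem \ref{thm:imitate}(a) varies by a large factor across $\Sigma$, and the STA in Theorem \ref{thm:filter} has a very small amplitude. They show that an inference from filter shape must rest on something more, such as a bound on the roughness of $f$ or a measurement of the gain.

Theorem \ref{thm:law} applies to the QIF and EIF at every $\sigma$. It gives an exact counterpart, for the voltage trajectory, of the acceleration that \citet{FF2009} observed in the STA. We have not proved that the decay constant of the STA itself is monotone in those two models. Theorem \ref{thm:filter} shows that a statement of that kind about the shape of the filter must use particular properties of the nonlinearity.

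\appendix
\section*{Appendix: The constant 3 cannot be improved}

Fix $\beta$, and let $q=1/(1+e^{-w})$. Suppose that $\mu$ is smooth and positive, and that $\mu/[q(1-q)]^2$ is constant near each end of the real line. Put
\[
v=a+\int_{-\infty}^w\sqrt{\mu/\beta},\qquad \rho=q(1-q)\sqrt{\beta/\mu},\qquad U=\beta^{-1}\log\rho .
\]
Then $v$ ranges over a bounded interval $(a,c)$, we have $dq/dv=\rho$, and $U$ is smooth and constant near both ends. Extending $U$ to a confining potential, we see that every such $\mu$ comes from a neuron. Its $m$, $\mathcal V$ and $D$ are given by equations \ref{eq:mV} and \ref{eq:D}.

Let $\mu_0(w)=\operatorname{sech}^2(\epsilon(w+N))$ with $0<\epsilon<\frac12$. For $K\ge2$, let $\mu=\mu_0$ on $|w|\le K$. Beyond that, let $\mu'/\mu$ pass smoothly from $\mu_0'/\mu_0$ to $2(1-2q)$ through convex combinations, completing the change by $|w|=K+1$. This $\mu$ is admissible, and it satisfies $\mu\le\mu_0$ and $|\mu'/\mu|\le2$.

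By dominated convergence we may let $K\to\infty$ in the formulas for $m$, $\mathcal V$ and $D$. We then let $N\to\infty$, which after a translation replaces $q$ by $0$. In this limit $m=2/\epsilon$ and
\[
D=\frac12\int\mu_+\frac{\mu'}{\mu}
=\int_0^\infty e^{-\xi}\int_{-\infty}^\infty\operatorname{sech}^2z\,\tanh(\epsilon\xi-z)\,dz\,d\xi .
\]
Since $\int\operatorname{sech}^4z\,dz=\frac43$, as $\epsilon\to0$ we have $D\sim4\epsilon/3$ and $\mathcal V\sim8/(3\epsilon)$. Therefore $Dm^3/\mathcal V^2\to\frac32$. The constant in equation \ref{eq:goal}, and hence in equation \ref{eq:law}, is best possible.

\end{document}
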